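\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{geometry}

\newcommand{\K}{\mathbb K}
\newcommand{\LL}{\mathbb L}
\newcommand{\C}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ann}{\operatorname{Ann}}
\newcommand{\cf}{\operatorname{cf}}
\newcommand{\brk}{\underline{\operatorname{rk}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Minimum distance and general products of linear forms]{Minimum distance and the apolar ideal of a general product of linear forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{minimum distance, Fitting ideal, inverse systems, Chow form, border rank}

\begin{abstract}
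Garrousian and Toh\v{a}neanu showed that the apolar ideal of the Chow form of an $[n,k,d]$-linear code has initial degree at most $d+1$, and asked when equality holds. In characteristic zero, and for fixed $k\geq 3$, we find the threshold. Equality holds for a general $[n,k,d]$-linear code if $d\leq n/2-O(n^{1-1/k})$, and for no code if $d>n/2$. We also show that a general product of $n$ linear forms in $k$ variables has, as $n\to\infty$, asymptotically the same initial degree and the same border Waring rank as a general form of degree $n$.
\end{abstract}
\maketitle

\section{Introduction}

Let $\K$ be an algebraically closed field of characteristic zero, and let $\C\subseteq\K^n$ be a linear code of length $n$, dimension $k\geq2$ and minimum distance $d$. Choose a generating matrix $(a_{ji})$ of $\C$. Its columns give linear forms
$$\ell_i=a_{1i}x_1+\cdots+a_{ki}x_k\in R:=\K[x_1,\ldots,x_k],\qquad i=1,\ldots,n.$$
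The ideals $I(\C,a)$ generated by the $a$-fold products $\ell_{i_1}\cdots\ell_{i_a}$, $i_1<\cdots<i_a$, are the {\em Fitting ideals} of $\C$. De Boer and Pellikaan \cite{DePe} recovered $d$ from their heights, and Toh\v{a}neanu \cite[Theorem 3.1]{To} proved that
\begin{equation}\label{eq:To}
I(\C,a)_a=R_a\quad\mbox{if and only if}\quad a\leq d.
\end{equation}

The last Fitting ideal is generated by the {\em Chow form} $\cf(\C)=\ell_1\cdots\ell_n$. The ring $Q:=\K[\partial_1,\ldots,\partial_k]$ acts on $R$ by differentiation, and the annihilator $\Ann(f)\subset Q$ of a form $f$ is its {\em apolar ideal}. We write $\alpha(\C)$ for the {\em $\alpha$-invariant}, or initial degree, of $\Ann(\cf(\C))$. Garrousian and Toh\v{a}neanu \cite[Proposition 3.1]{GaTo} found the bound
\begin{equation}\label{eq:GT}
d\geq\alpha(\C)-1.
\end{equation}
They observed equality in only a few examples, and asked for which codes it holds.

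The difficulty is to bound $\alpha(\C)$ from below. The closest earlier work is by DiPasquale, Flores and Peterson \cite[Proposition 4.10, Corollary 4.12]{DFP}. For every MDS code (that is, $d=n-k+1$) they prove that $\alpha(\C)\geq\min\{d+1,k\}$, and that the Waring rank of $\cf(\C)$ is at least $\min\{\binom{n}{k-1},\binom{2k-2}{k-1}\}$. These bounds stop growing at $n=2k-2$, and they suspect that their rank bound is not optimal for this reason \cite[Remark 4.13]{DFP}. For a general code one can also specialize $\cf(\C)$ to a monomial. This gives $\alpha(\C)>n/k$, and by \cite{LaTe} it cannot give more than about $(n/k)^{k-1}$ for the border rank. The corresponding numbers for a general form of degree $n$ are about $n/2$ and $n^{k-1}/k!$. We show that, for fixed $k$, general Chow forms reach both of these values asymptotically, although they depend on only $O(n)$ parameters.

\medskip

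In Section 2 we study the derivatives of the generators of the Fitting ideals. For a general code and fixed $k$, the derivatives of the $n$ forms $\cf(\C)/\ell_i$ span all forms of degree up to $n-O(n^{1-1/k})$ (Theorem \ref{thm:span} and Corollary \ref{cor:span}). The proof lets some of the columns collide, and then uses \eqref{eq:To} repeatedly to remove linear factors.

In Section 3 we deduce that a general code satisfies
$$\frac n2-3n^{1-1/k}<\alpha(\C)\leq\frac n2+1$$
(Theorem \ref{thm:alpha}). Then we prescribe the minimum distance and obtain the main result, Theorem \ref{thm:equality}. For each $k\geq 3$ there is a constant $K$ such that \eqref{eq:GT} is an equality for a general $[n,k,d]$-linear code whenever
$$d\leq \frac n2-Kn^{1-1/k}.$$
It is never an equality when $d>n/2$. So we determine the parameters for which \eqref{eq:GT} is attained, apart from $O(n^{1-1/k})$ values of $d$. We do not classify the special codes for which equality fails below the threshold; Example \ref{exm:special} shows that they exist.

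In Section 4 we prove that, for fixed $k$ and $n\to\infty$, a general product of $n$ linear forms has border Waring rank
$$(1+o(1))\,\frac1k\binom{n+k-1}{k-1}.$$
We also give a weaker lower bound that is uniform in $k$, valid when the rate $k/n$ is small (Theorem \ref{thm:rank}). For $k\geq5$ and large $n$, this border rank is beyond the reach of catalecticants and of all other linear rank methods (Remark \ref{rem:cactus}).

\medskip

To pass from Section 2 to these results we differentiate with respect to the entries of the generating matrix. This idea is classical: it underlies Terracini's lemma, and the description of tangent spaces to catalecticant loci in \cite{IaKa}. Colliding points is likewise a standard device in polynomial interpolation. For background on inverse systems and sums of powers we refer to \cite{IaKa}.

\section{Derivatives of the Fitting ideals}

For $0\leq u\leq n$, let
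$$P_u(\C):=I(\C,n-u)_{n-u}$$
be the span of the $(n-u)$-fold products. These spaces are the graded pieces of the space $P(\C)$ of \cite{Be}, which is the Fitting module of $\C$ tensored with $\K$ (see \cite[Section 2]{GaTo}). We are interested in the $Q$-module $QP_u(\C)$ that each of them generates.

A property holds for a {\em general code} if it holds on a nonempty Zariski open set of $k\times n$ matrices. For a form $G$ we write $(G)_m:=G\cdot R_{m-\deg G}$. If $N\subseteq R$ is a graded $Q$-submodule and $F$ is a form, then Euler's formula $\sum_j\partial_j(x_jF)=(k+\deg F)F$ shows that
\begin{equation}\label{eq:Euler}
R_1F\subseteq N\quad\mbox{implies}\quad F\in N.
\end{equation}
In particular, if $(G)_m\subseteq N$, then $(G)_{m'}\subseteq N$ for all $m'\leq m$.

\subsection{Removing linear factors}

In this subsection $N\subseteq R$ is a graded $Q$-submodule, and $p_1,\ldots,p_r$ are linear forms, with $r\geq k$. We call $p_i$ {\em free} if it forms a basis of $R_1$ together with any $k-1$ of the others.

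\begin{lem}\label{lem:one}
Suppose that $p_1$ is free, and let $G=p_1^{e_1}\cdots p_r^{e_r}$, with $e_1\geq1$ and all $e_i\geq 0$. If $(G)_m\subseteq N$ and $m-\deg G\geq r-k$, then $(G/p_1)_{m-1}\subseteq N$.
\end{lem}
\begin{proof}
Put $c=m-\deg G$. Let $S\subseteq\{2,\ldots,r\}$ have $r-k$ elements, and let $p_S=\prod_{i\in S}p_i$. Since $p_1$ is free, there is $v\in\K^k$ with $p_1(v)=1$, and with $p_i(v)=0$ for the $k-1$ indices $i\geq 2$ outside $S$. Let $\partial_v$ be the derivative in the direction $v$. For $\phi\in R_{c-r+k}$, the module $N$ contains
$$\partial_v(\phi p_SG)=e_1\phi p_S\frac G{p_1}+\Big(\partial_v(\phi p_S)+\phi\sum_{i\in S}e_ip_i(v)\frac{p_S}{p_i}\Big)G.$$
The second summand lies in $(G)_{m-1}\subseteq N$. Therefore $\phi p_S\cdot G/p_1\in N$. We also have $p_1R_{c-1}\cdot G/p_1=(G)_{m-1}\subseteq N$.

Modulo $p_1$, the forms $p_2,\ldots,p_r$ define an MDS code with parameters $[r-1,k-1,r-k+1]$. By \eqref{eq:To}, the products $p_S$ span $(R/\langle p_1\rangle)_{r-k}$. So the forms $\phi p_S$, together with $p_1R_{c-1}$, span $R_c$. Hence $R_c\cdot G/p_1\subseteq N$.
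\end{proof}

Lemma \ref{lem:one} costs one degree for each factor removed. A second use of \eqref{eq:To} removes one copy of every free factor at a total cost of $k-1$ degrees.

\begin{lem}\label{lem:many}
Suppose that $p_1,\ldots,p_t$ are free. Let $G=p_1^{e_1}\cdots p_t^{e_t}$, with $0\leq e_i\leq e$, and let $H$ be a product of powers of $p_{t+1},\ldots,p_r$. If $(GH)_m\subseteq N$ and $m-\deg(GH)\geq r-k$, then
$$(H)_{m-(k-1)e}\subseteq N.$$
\end{lem}
\begin{proof}
Let $A=\{i\mid e_i>0\}$ and $G_1=G/\prod_{i\in A}p_i$. Put $j=\min\{|A|,k-1\}$. We claim that $(G_1H)_{m-j}\subseteq N$.

If $|A|\leq k-1$, apply Lemma \ref{lem:one} once for each element of $A$. If $|A|\geq k$, apply it once for each element of a subset $J\subset A$ of size $k-1$. This gives
$$\Big(G_1H\prod_{i\in A\setminus J}p_i\Big)_{m-k+1}\subseteq N$$
for every such $J$. The forms $p_i$, $i\in A$, define an MDS code of minimum distance $|A|-k+1$. By \eqref{eq:To}, the products $\prod_{i\in A\setminus J}p_i$ span $R_{|A|-k+1}$, and the claim follows.

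Since $j\leq|A|$, we still have $m-j-\deg(G_1H)\geq r-k$. Repeating the step at most $e$ times, and using \eqref{eq:Euler}, we obtain the lemma.
\end{proof}

\subsection{Colliding columns}

To apply these lemmas we need a whole space $(G)_m$ to start from. We produce one by degeneration.

A {\em limit} of a $\K(\eps)$-vector space of forms is the value at $\eps=0$ of one of its elements lying in $R[\eps]$. Let $\C_\eps$ be given by a matrix with entries in $\K[\eps]$, and let $N$ be the $Q$-module generated by the limits of $P_u(\C_\eps)$. The rank of a matrix can only drop under specialization, so a general code $\C$ satisfies
\begin{equation}\label{eq:semi}
\dim (QP_u(\C))_m\geq\dim (QP_u(\C_\eps))_m\geq\dim N_m\quad\mbox{for all } m.
\end{equation}

For a subspace $W\subset R_1$, let $W^i\subseteq R_i$ denote its $i$-th symmetric power.

\begin{lem}\label{lem:cluster}
Let $W\subset R_1$ have dimension $b\geq1$, let $p\in R_1\setminus W$, let $h\geq 0$, and put $\sigma=\binom{h+b}{b}$. There are $w_1,\ldots,w_\sigma\in W$ with the following property. For all $i\leq h$ and $\psi\in W^i$, the form $p^{\sigma-1-i}\psi$ is a limit of the span of the $(\sigma-1)$-fold products of
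$$p-\eps w_1,\ \ldots,\ p-\eps w_\sigma.$$
\end{lem}
\begin{proof}
In characteristic zero the vectors $(1,w,\ldots,w^h)$, $w\in W$, span the $\sigma$-dimensional space $W^0\oplus\cdots\oplus W^h$. Choose $w_1,\ldots,w_\sigma$ giving a basis. Then there are $\gamma_j\in\K$ such that $\sum_j\gamma_jw_j^{\,l}$ equals $\psi$ for $l=i$, and is zero for the other $l\leq h$. Let $g=\prod_j(p-\eps w_j)$. Expanding in powers of $\eps$, we get
$$\eps^{-i}\sum_j\gamma_j\frac{g}{p-\eps w_j}=g\sum_{l\geq0}\frac{\eps^{l-i}}{p^{l+1}}\sum_j\gamma_jw_j^{\,l}=p^{\sigma-1-i}\psi+O(\eps).$$
The left-hand side is a Laurent polynomial in $\eps$ with coefficients in $R$, so it lies in $R[\eps]$.
\end{proof}

We call these $\sigma$ linear forms a {\em cluster of order $h$ at $p$ along $W$}. From now on $R':=\K[x_1,\ldots,x_{k-1}]$ and $Q':=\K[\partial_1,\ldots,\partial_{k-1}]$.

The next theorem uses $u$ clusters. The case $u=q=1$, $b=k-1$ is enough for everything except Theorem \ref{thm:rank}(2).

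\begin{thm}\label{thm:span}
Let $b,q,u,h$ be positive integers with $b\leq k-1\leq bq$ and $q\leq u$. Put
$$s=u\binom{h+b}{b},\qquad c=h(u-q+1),$$
and suppose that $s\leq n$ and $c\geq k-1$. Then a general code $\C$ of length $n$ and dimension $k$ satisfies
$$(QP_u(\C))_m=R_m\quad\mbox{for all}\quad m\leq\frac{c}{c+k-1}\,(n-s).$$
\end{thm}
\begin{proof}
Choose $b$-dimensional subspaces $W_1,\ldots,W_u\subseteq R'_1$ such that any $q$ of them span $R'_1$. We first check that, for $i\leq c$,
\begin{equation}\label{eq:blocks}
R'_i=\sum W_1^{i_1}\cdots W_u^{i_u},\qquad\mbox{the sum over } i_1+\cdots+i_u=i,\ \ 0\leq i_t\leq h.
\end{equation}
This is clear for $i=0$. If $i<c$, then in each summand at most $u-q$ of the exponents equal $h$. The remaining $W_t$ span $R'_1$. So the product of this summand with $R'_1$ lies in the corresponding sum for $i+1$, and \eqref{eq:blocks} follows by induction.

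Choose $p_1,\ldots,p_{c+k-1}\in R_1$ so that any $k$ of the $r:=c+k$ forms $x_k,p_1,\ldots,p_{c+k-1}$ are linearly independent. Let $G$ be a product of powers of the $p_i$, of degree $n-s$, with all exponents at most
$$e:=\Big\lceil\frac{n-s}{c+k-1}\Big\rceil.$$
As columns of $\C_\eps$ take the $n-s$ factors of $G$ and, for each $t$, a cluster of order $h$ at $x_k$ along $W_t$. Let $N$ be as in \eqref{eq:semi}.

Consider the products that omit one form from each cluster. By Lemma \ref{lem:cluster} and \eqref{eq:blocks}, $N$ contains $Gx_k^{s-u-i}R'_i$ for all $i\leq c$. Since $s-u\geq uh\geq c$, this says that
$$(x_k^{s-u-c}G)_{n-u}=x_k^{s-u-c}G\cdot R_c\subseteq N.$$
Here $c=r-k$. Applying Lemma \ref{lem:one} to the factor $x_k$, $s-u-c$ times, we get $(G)_{n-s+c}\subseteq N$. Now Lemma \ref{lem:many}, with $H=1$, gives $R_m\subseteq N$ for all $m\leq n-s+c-(k-1)e$. Because $c\geq k-1$, this bound is at least
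$$n-s-(k-1)\frac{n-s}{c+k-1}=\frac{c}{c+k-1}\,(n-s).$$
The result follows from \eqref{eq:semi}.
\end{proof}

\begin{cor}\label{cor:span}
If $n\geq6^k$, then a general code satisfies $(QP_1(\C))_m=R_m$ for all $m\leq n-5n^{1-1/k}$.
\end{cor}
\begin{proof}
If $k=2$, then $P_1(\C)=R_{n-1}$ by \eqref{eq:To}. Let $k\geq3$ and $\nu=n^{1/k}\geq6$. In Theorem \ref{thm:span} take $u=q=1$, $b=k-1$, and define $h=c$ by
$$c+k-1=\lfloor(k-1)\nu/3\rfloor.$$
Then $c\geq k-1$ and $(c+k-1)/(k-1)\geq\nu/3-1/2\geq\nu/4$. Also
$$s=\binom{c+k-1}{k-1}\leq\Big(\frac{3(c+k-1)}{k-1}\Big)^{k-1}\leq\nu^{k-1}=\frac n\nu.$$
So the bound in the theorem is at least $(1-4/\nu)(1-1/\nu)n\geq n-5n/\nu$.
\end{proof}

\section{The $\alpha$-invariant of the Chow form}

We now regard the entries $a_{ji}$ as indeterminates. Let $\LL$ be an algebraic closure of $\K(a_{ji})$, and call the resulting code over $\LL$ the {\em generic} code. When working with it, we extend the scalars of $R$ and $Q$ to $\LL$. Ranks of matrices whose entries are polynomials in the $a_{ji}$ are the same for the generic code and for a general one. This applies to $\alpha(\C)$ and to the dimensions in Section 2.

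In characteristic zero each derivation $\delta_{ji}=\partial/\partial a_{ji}$ extends to $\LL$. We let it act on the coefficients of forms and of operators. For the generic Chow form $f$ we have
\begin{equation}\label{eq:delta}
\delta_{ji}f=x_jf/\ell_i.
\end{equation}

The following observation is standard (compare \cite[Chapter 3]{IaKa}).

\begin{lem}\label{lem:square}
Let $F$ be a form and $D$ an operator, both with coefficients in $\LL$, and let $\delta$ be a derivation of $\LL$. If $DF=0$, then $D^2(\delta F)=0$.
\end{lem}
\begin{proof}
We have $(\delta D)F+D(\delta F)=0$. Apply $D$, which commutes with $\delta D$.
\end{proof}

\subsection{General codes}

For $a>n/2$ the map $Q_a\to R_{n-a}$, $D\mapsto D\cf(\C)$, has a kernel for dimension reasons. So every code satisfies
\begin{equation}\label{eq:half}
\alpha(\C)\leq\lfloor n/2\rfloor+1.
\end{equation}

\begin{thm}\label{thm:alpha}
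A general code $\C$ of length $n$ and dimension $k\geq2$ satisfies
$$\alpha(\C)>\frac n2-3n^{1-1/k}.$$
Consequently, whenever $|j-n/2|\geq3n^{1-1/k}$,
$$\dim\big(Q/\Ann(\cf(\C))\big)_j=\min\{\dim R_j,\dim R_{n-j}\}.$$
\end{thm}
\begin{proof}
The first bound is negative if $n<6^k$, so assume $n\geq 6^k$. Let $\C$ be generic, and let $D\neq0$ be an operator of degree $\alpha(\C)$ that kills $\cf(\C)$. By Lemma \ref{lem:square} and \eqref{eq:delta}, $D^2$ kills $R_1P_1(\C)$. By \eqref{eq:Euler} it kills $QP_1(\C)$. A nonzero operator of degree $m$ cannot kill $R_m$, so Corollary \ref{cor:span} gives $2\alpha(\C)>n-5n^{1-1/k}$.

The second statement follows because the Hilbert function is symmetric under $j\mapsto n-j$.
\end{proof}

\begin{exm}\label{exm:three}
For $k=3$ the error term is not needed: a general code attains \eqref{eq:half} for every $n\geq3$. It is enough to give one such code. Take
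$$f=\prod_{\zeta^n=1}(y+\zeta x+\zeta^{-1}z).$$
Writing $y=\lambda+\mu$ and $xz=\lambda\mu$, each factor becomes $(\lambda+\zeta x)(1+\zeta^{-1}\mu/x)$. So $f=\lambda^n+\mu^n-(-1)^n(x^n+z^n)$, where
$$\lambda^n+\mu^n=\sum_{j\leq n/2}(-1)^j\frac{n}{n-j}\binom{n-j}{j}(xz)^jy^{n-2j}.$$
Therefore
$$\partial_x^j\partial_z^j\partial_y^{n-2j}f=(-1)^jM_j,\qquad M_j:=n\,j!\,(n-1-j)!=n\cdot n!\int_0^1\Big(\frac t{1-t}\Big)^j(1-t)^{n-1}dt.$$

Put $a=\lfloor n/2\rfloor$ and consider the bilinear form $(D,E)\mapsto\partial_y^{n-2a}DEf$ on $Q_a$. Give $\partial_x,\partial_y,\partial_z$ the weights $1,0,-1$. Up to signs of rows and columns, the weights $w\geq0$ and $-w$ are paired by the Hankel matrix $(M_{w+i+i'})$, which is positive definite by the integral formula. The only other nonzero entries come from $x^n+z^n$, when $n=2a$. They turn the block of $\partial_x^a,\partial_z^a$ into a $2\times2$ matrix with determinant $(n!)^2-4(a!)^4\neq0$. So the bilinear form is nondegenerate, and $\Ann(f)_a=0$.
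\end{exm}

\subsection{Codes with prescribed minimum distance}

Let $k\geq 3$ and $1\leq d\leq n-k+1$. Given an $[n,k,d]$-linear code, use a codeword of minimum weight as the last row of the generating matrix. After permuting the columns,
\begin{equation}\label{eq:family}
\ell_1,\ldots,\ell_d\in R_1,\qquad\ell_{d+1},\ldots,\ell_n\in R'_1.
\end{equation}
Conversely, a general matrix in the affine space \eqref{eq:family} defines a code of minimum distance $d$. Indeed, its last row has weight $d$, and the codewords not proportional to that row have at most $k-1$ zero entries. We call such a code a {\em general $[n,k,d]$-linear code}. The generic one is defined as before, with indeterminates for the entries that are not required to vanish.

On this family the condition $\alpha(\C)\geq d+1$ is open. So equality holds in \eqref{eq:GT} for some $[n,k,d]$-linear code if and only if it holds for a general one.

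The derivatives of $f=\cf(\C)$ with respect to the entries now span the space
$$T(\C):=\sum_{i\leq d}R_1\,f/\ell_i+\sum_{i>d}R'_1\,f/\ell_i.$$
It lies in the $Q$-module $U\subset R$ of polynomials of degree at most $d$ in $x_k$. The next result is the analogue of Corollary \ref{cor:span} for this family. The constants in its statement and proof depend only on $k$.

\begin{prop}\label{prop:tangent}
There is a constant $K$ such that, for all sufficiently large $n$ and all $d$ with $n/4\leq d\leq n/2$, a general $[n,k,d]$-linear code satisfies
$$(QT(\C))_m=U_m\quad\mbox{for all}\quad m\leq n-Kn^{1-1/k}.$$
\end{prop}
\begin{proof}
Put $r=\lceil n^{1/k}\rceil$, which we may assume is at least $k$, and put $c=2r$. Choose general forms $p_1,\ldots,p_r\in R_1$ and $p'_1,\ldots,p'_r\in R'_1$. Each $p_i$ is free among these $2r$ forms, and involves $x_k$. In the ring $R'$, each $p'_i$ is free among $p'_1,\ldots,p'_r$.

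We define $\C_\eps$ within the family \eqref{eq:family}. Its first $d$ columns are a cluster of order $c$ at $p_1$ along $R'_1$, followed by copies of $p_1,\ldots,p_r$, distributed as evenly as possible. Its last $n-d$ columns are a cluster of order $c$ at $p'_1$ along a complement of $\K p'_1$ in $R'_1$, followed by copies of $p'_1,\ldots,p'_r$, distributed in the same way. Both clusters have $O(n^{1-1/k})$ elements, so there is room for them when $n$ is large.

At $\eps=0$ the Chow form becomes $GH$. Here $G$ is a product of powers of the $p_i$, of degree $d$, and $H$ is a product of powers of the $p'_i$, of degree $n-d$. All the exponents are bounded by an integer $e=O(n^{1-1/k})$.

Let $N\subseteq U$ be the $Q$-module generated by the limits of $T(\C_\eps)$. Lemma \ref{lem:cluster}, applied to each of the two clusters, and \eqref{eq:Euler} give
\begin{equation}\label{eq:two}
\frac{G}{p_1^{c+1}}\,H\cdot R_c\subseteq N,\qquad G\,\frac{H}{(p'_1)^{c+1}}\cdot R'_{c+1}\subseteq N.
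\end{equation}
We use the first inclusion for the low powers of $x_k$, and the second for the high powers.

By Lemma \ref{lem:many}, the first inclusion gives $(H)_{m_1}\subseteq N$, where $m_1=n-1-(k-1)e$. Put $w_0=m_1-(n-d)-r$. For $0\leq w\leq w_0$, the graded $Q'$-module $\{\phi\in R'\mid x_k^w\phi\in N\}$ contains $H\cdot R'_{m_1-w-(n-d)}$, and $m_1-w-(n-d)\geq r$. Lemma \ref{lem:many} in the ring $R'$ now gives
\begin{equation}\label{eq:low}
x_k^wR'_{m-w}\subseteq N\quad\mbox{for } w\leq w_0\mbox{ and } m\leq m_1-(k-2)e.
\end{equation}

Next, the coefficients of $x_k^d$ in the elements of $N$ form a graded $Q'$-submodule of $R'$. The coefficient of $x_k^d$ in $G$ is a nonzero constant. So, by \eqref{eq:two}, this submodule contains $(H/(p'_1)^{c+1})\cdot R'_{c+1}$. By Lemma \ref{lem:many} it contains every form $\phi\in R'$ of degree at most $n-d-(k-2)e$. Applying $\partial_k^{d-w}$, we see that for every such $\phi$ and every $w\leq d$, the module $N$ contains a form
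\begin{equation}\label{eq:high}
x_k^w\phi+(\mbox{terms of lower degree in }x_k).
\end{equation}

Now let
$$m\leq w_0+n-d-(k-2)e=n-1-r-(2k-3)e.$$
Then \eqref{eq:low} applies for $w\leq w_0$, and \eqref{eq:high} applies to all $\phi\in R'_{m-w}$ for $w_0<w\leq d$. By induction on $w$ we get $N_m=U_m$. As in \eqref{eq:semi}, a general member of the family has $\dim(QT(\C))_m\geq\dim N_m$. Since $QT(\C)\subseteq U$, the result follows.
\end{proof}

\begin{thm}\label{thm:equality}
For every $k\geq3$ there is a constant $K$, depending only on $k$, such that the following hold.
\begin{enumerate}
\item If $1\leq d\leq n/2-Kn^{1-1/k}$, then a general $[n,k,d]$-linear code satisfies
$$d=\alpha(\C)-1.$$
\item If $d>n/2$, then no $[n,k,d]$-linear code satisfies this equality.
\end{enumerate}
\end{thm}
\begin{proof}
Part (2) follows from \eqref{eq:half}. For (1), take $K$ at least as large as in Proposition \ref{prop:tangent}. Enlarging $K$ further, we may assume that $n$ is as large as needed.

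Let $\C$ be the generic $[n,k,d]$-linear code, and let $f=\cf(\C)$. Since $\partial_k^{d+1}f=0$, we must show that no homogeneous operator $D\neq0$ of degree $a\leq d$ kills $f$. Suppose that one does, and write
$$D=\partial_k^iD_0,\qquad\partial_k\nmid D_0,\qquad i\leq a\leq d.$$

First let $d<n/4$. Let $\bar D_0\in Q'$ be the nonzero operator obtained from $D_0$ by setting $\partial_k=0$, and let $g=\ell_{d+1}\cdots\ell_n$. The coefficient of $x_k^{d-i}$ in $Df$ is a nonzero scalar times $\bar D_0g$, so $\bar D_0g=0$. But $g$ is the generic Chow form of degree $n-d>3n/4$ in $k-1$ variables. For large $n$, Theorem \ref{thm:alpha} shows that no nonzero operator of degree less than $n/4$ kills $g$. This is a contradiction.

Now let $d\geq n/4$. The operator $D_0$ kills $\partial_k^if$. Apply Lemma \ref{lem:square} to this form, rather than to $f$. It shows that $\partial_k^iD_0^2$ kills every $\delta_{jl}f$, and hence kills $QT(\C)$. The degree of this operator is
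$$m=2a-i\leq2d\leq n-Kn^{1-1/k}.$$
By Proposition \ref{prop:tangent} it kills $U_m$, so it is divisible by $\partial_k^{d+1}$. This is impossible, because $i\leq d$ and $\partial_k\nmid D_0$.
\end{proof}

\begin{exm}\label{exm:special}
Generality is needed in Theorem \ref{thm:equality}(1), however small $d/n$ is. For $3\leq d\leq n/2$, the linear factors of
$$(x^{n-d}+y^{n-d})(x^d+z^d)$$
define an $[n,3,d]$-linear code with no proportional columns. This form is killed by $\partial_x\partial_y\partial_z$, so $\alpha(\C)\leq3<d+1$.
\end{exm}

\begin{rem}
For small $d$ there is a sufficient condition that needs no generality: equality holds in \eqref{eq:GT} if any $d+1$ columns are linearly independent. For MDS codes this is contained in \cite[Proposition 4.10]{DFP}. To see it, let $D\in Q_d$ kill $f=\cf(\C)$, and let $I$ be a set of $d$ indices. Choose $v$ such that $\ell_i(v)=0$ exactly for $i\in I$. Then
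$$0=(Df)(v)=D\Big(\prod_{i\in I}\ell_i\Big)\prod_{i\notin I}\ell_i(v).$$
So $D$ kills $I(\C,d)_d$, which is $R_d$ by \eqref{eq:To}. Hence $D=0$.
\end{rem}

We do not know whether Theorem \ref{thm:equality}(1) holds for all $d\leq \min\{n/2,\,n-k+1\}$, nor whether a general code attains \eqref{eq:half} for all $k\geq4$ and $n\geq2k-2$.

\section{Connections with sums of powers}

The {\em Waring rank} of $f\in R_n$ is the least $\rho$ such that $f$ is a sum of $\rho$ $n$-th powers of linear forms. The {\em border rank} $\brk(f)$ is the least $\rho$ such that $f$ lies in the Zariski closure $\Sigma_\rho$ of the set of such sums. It is at most the Waring rank. Put
$$\rho(n,k):=\frac1k\binom{n+k-1}{k-1}.$$
By the theorem of Alexander and Hirschowitz \cite{AlHi}, a general form of degree $n\geq5$ has Waring rank and border rank $\lceil\rho(n,k)\rceil$. In particular no form of degree $n\geq 5$ has larger border rank.

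\begin{prop}\label{prop:rank}
Suppose that $(QP_u(\C))_m=R_m$ for a general code $\C$, where $m\geq 0$. Then a general code satisfies
$$\brk(\cf(\C))\geq\binom{m+k-1}{k-1}\Big/\binom{u+k-1}{k-1}.$$
\end{prop}
\begin{proof}
We may assume $m\geq u$. Let $\rho$ be the border rank of a general Chow form. The equations of $\Sigma_\rho$ vanish on all Chow forms, so the generic Chow form $f$ lies in $\Sigma_\rho(\LL)$. Hence there are linear forms $\lambda_1,\ldots,\lambda_\rho$, with coefficients in the field of Laurent series $\LL((\eps))$, such that
$$F:=\lambda_1^n+\cdots+\lambda_\rho^n=f+O(\eps).$$
This is the usual description of a point in the closure of the image of a morphism: approach it along a curve, and complete that curve at the relevant place (compare \cite[Section 20.6]{BCS}).

Extend the derivations $\delta_{ji}$ to $\LL((\eps))$, acting on each coefficient. Let $\Delta$ run over the products $\delta_{j_1i_1}\cdots\delta_{j_ui_u}$ with $i_1<\cdots<i_u$. Let $E$ run over the monomials in $Q_{n-m}$. Then
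$$E\Delta F=E\Delta f+O(\eps).$$
By \eqref{eq:delta}, the forms $\Delta f$ span $R_uP_u(\C)$, where $\C$ is now the generic code. By \eqref{eq:Euler} and the hypothesis, the forms $E\Delta f$ span $R_m$. Therefore the forms $E\Delta F$ span all forms of degree $m$ over $\LL((\eps))$.

On the other hand, work over $\LL((\eps))$, and let $\lambda$ be a linear form and $t\geq1$. By the Leibniz rule, a derivation of the coefficients maps $\lambda^tR_l$ into $\lambda^{t-1}R_{l+1}$, and each $\partial_j$ maps $\lambda^tR_l$ into $\lambda^{t-1}R_l$. So all the forms $E\Delta F$ lie in
$$\lambda_1^{m-u}R_u+\cdots+\lambda_\rho^{m-u}R_u.$$
Comparing dimensions gives $\dim R_m\leq\rho\dim R_u$.
\end{proof}

For $u=0$ this is a case of the usual catalecticant bound. For $u=1$ the denominator is $k$, as in $\rho(n,k)$.

\begin{thm}\label{thm:rank}
Let $f$ be a general product of $n$ linear forms in $k\geq2$ variables.
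\begin{enumerate}
\item If $n\geq6^k$, then
$$(1-6n^{-1/k})^{k-1}\rho(n,k)\leq\brk(f)\leq\lceil\rho(n,k)\rceil.$$
In particular, $\brk(f)\sim n^{k-1}/k!$ for fixed $k$ and $n\to\infty$.
\item For every $0<\eta<1$ there is a constant $L$, independent of $k$, such that
$$\brk(f)\geq(1-\eta)^k\rho(n,k)\quad\mbox{whenever}\quad n\geq Lk.$$
\end{enumerate}
\end{thm}
\begin{proof}
In both parts we use that $\binom{m+k-1}{k-1}\geq(m/n)^{k-1}\binom{n+k-1}{k-1}$ for $0\leq m\leq n$.

(1) There is an integer $m$ between $n-6n^{1-1/k}$ and $n-5n^{1-1/k}$. Apply Corollary \ref{cor:span} and Proposition \ref{prop:rank}, with $u=1$. The upper bound is \cite{AlHi}.

(2) Choose an integer $b\geq3$ so large that
$$\frac{b-2}{b+1}\cdot\frac{b}{b+1}\cdot(b+1)^{-4/b}\geq1-\eta.$$
For the finitely many $k\leq b$, the claim follows from (1) once $L$ is large. So let $k>b$, and assume $L\geq4\binom{b^2+b}{b}$.

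In Theorem \ref{thm:span} take $q=\lceil(k-1)/b\rceil$, $u=2q$ and $h=b^2$. Then
$$u\leq\frac{4(k-1)}b,\qquad s=u\binom{b^2+b}{b}\leq\frac nb,\qquad c=b^2(q+1)\geq b(k-1).$$
So $(QP_u(\C))_m=R_m$ for all $m\leq\frac{b-1}{b+1}n$. Since $n\geq b+1$, we can choose such an integer $m$ with $m\geq\frac{b-2}{b+1}n$.

By the binomial theorem, $\binom{u+k-1}{u}b^{-u}\leq(1+1/b)^{u+k-1}$. Hence
$$\binom{u+k-1}{k-1}\leq(b+1)^u\Big(\frac{b+1}b\Big)^{k-1}\leq\Big((b+1)^{4/b}\cdot\frac{b+1}b\Big)^{k-1}.$$
Proposition \ref{prop:rank} now gives $\brk(f)\geq(1-\eta)^{k-1}\binom{n+k-1}{k-1}$, which implies the claim.
\end{proof}

\begin{rem}\label{rem:cactus}
A lower bound for border rank that comes from the rank of a matrix depending linearly on $f$ is also a lower bound for the cactus rank of $f$. See \cite{Ga,Bu}, and \cite{EGOW} for a related barrier. By \cite{BeRa}, every form of degree $n$ has cactus rank at most $2\binom{\lfloor n/2\rfloor+k-1}{k-1}$. For fixed $k$ this is asymptotic to $k\,2^{2-k}\rho(n,k)$. So for $k\geq5$ and large $n$, the border rank of a general Chow form exceeds its cactus rank by a factor of at least $(1-o(1))2^{k-2}/k$, and no such matrix can prove Theorem \ref{thm:rank}(1).

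Other ways past this barrier were recently found in \cite{DoMi,Lo}, and they apply to explicit tensors. Our argument needs the columns to vary, and it does not exhibit a specific code with small entries for which the bound holds.
\end{rem}

\end{document}
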